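# How Much Can Naive Bayes Improve the Neyman-Pearson Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in Neyman-Pearson classifiers keep the type I error below a level $\alpha$ by cutting a score at an order statistic of the class 0 scores. Zhao, Feng, Wang and Tong (2016) analyzed such classifiers in high-dimensional Naive Bayes models and asked for thresholds adapted to the density ratio estimate. We determine how much independence of the features can be worth for this purpose. At every Naive Bayes model satisfying a margin assumption, we bound from below the excess type II error of any classifier with type I error control. The bound is attained, constant included, when the density ratio can be estimated accurately enough. Over all dimensions and marginal densities, the largest factor by which independence reduces the class 0 sample size is $1/[\alpha\{\log(1/\alpha)+O(1)\}]$ as $\alpha\to0$. The proof rests on an $L^2$ Loomis-Whitney inequality for halfspaces with a dimension-free constant. This inequality also extends a lower bound of Keller and Klein from the discrete cube to all product measures, with the optimal leading constant.

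## 1. Introduction

In medical screening, fraud detection and spam filtering, one kind of mistake must be kept rare. Examples from the protected class are often the expensive part of the data, so it matters how many of them a modeling assumption can save. We study this question for the most familiar assumption in high-dimensional classification, independence of the features.

Let the feature vector $X\in\mathbb R^d$ have law $P_0$ with density $q$ in class 0, and law $P_1$ with density $p$ in class 1. A classifier $\phi:\mathbb R^d\to[0,1]$ gives the probability of predicting class 1. Its type I and type II errors are $R_0(\phi)=\mathbb E_0\phi$ and $R_1(\phi)=\mathbb E_1(1-\phi)$. In a *Naive Bayes model*, $p=\prod_jp_j$ and $q=\prod_jq_j$, where $p_j$ and $q_j$ are positive on the same set. Feature $j$ is a *signal* if $p_j\ne q_j$, and $s$ denotes the number of signals.

### 1.1 Neyman-Pearson (NP) oracle inequalities

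The NP oracle $\phi^*$ minimizes $R_1$ subject to $R_0\le\alpha$. In the absence of ties it is $\mathbb 1\{r\ge C_\alpha\}$, where $r=p/q$. Following Rigollet and Tong (2011), a learned classifier $\hat\phi$ is required to have two properties with high probability:

- (I) $R_0(\hat\phi)\le\alpha$;
- (II) the excess type II error $\mathcal E(\hat\phi)=R_1(\hat\phi)-R_1(\phi^*)$ is small.

Tong (2013) obtained both for plug-in rules in low dimension, and Zhao et al. (2016) for sparse Naive Bayes models. Kalan and Kpotufe (2024) found worst-case rates over all pairs of distributions for Vapnik-Chervonenkis classes.

### 1.2 Threshold estimates

Zhao et al. (2016) estimate $C_\alpha$ by an order statistic of $m_3$ held-out class 0 scores. This step contributes a term of order at best $m_3^{-1/4}$ to their bound on $\mathcal E$. Tong, Feng and Li (2018) identified the smallest rank that guarantees (I). Other proposals use a Gaussian model (Tong et al., 2020), asymptotics for linear rules (Huang, 2026), or extreme value theory (Gruffaz et al., 2026).

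The order statistic makes no use of the Naive Bayes structure, and Zhao et al. end their paper by asking for thresholds adapted to the method that estimates $r$. There appears to be much room for improvement. Under independence, the coordinates of $m$ observations can be recombined into $m^s$ different scores. For some integrands, such recombination reduces the variance by a factor exponential in the dimension (Kuntz et al., 2022).

### 1.3 First-level weight of halfspaces

The quantity that decides the matter turns out to be
$$\sigma^2=\sum_{j=1}^d\operatorname{Var}_0\{\mathbb E_0(\phi^*\mid X_j)\}.\tag{1.1}$$
Since $\phi^*$ is the indicator of a halfspace in the variables $\log(p_j/q_j)(X_j)$, this is the *first-level weight* of a halfspace of probability $\alpha$.

Under the uniform measure on $\{-1,1\}^d$, this weight is at least $1/8$ when $\alpha=1/2$ (Gotsman and Linial, 1994; see Fang and Wang, 2026, for recent progress). For $\alpha\le1/2$, Keller and Klein (2019) proved $\sigma^2\ge c\,\alpha^2\log(1/\alpha)$ with an unspecified constant $c$. This extended a result of Matulef et al. (2010) and settled a conjecture of Kalai, Keller and Mossel. These theorems concern weighted sums of random signs. In a Naive Bayes model the summands can have any shape, and the best examples below are strongly skewed and spread over many scales.

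### 1.4 Contribution

We first show that, with $m$ class 0 observations, (I) forces an excess type II error on the scale $C_\alpha\sigma/\sqrt m$, and we give a threshold that attains the bound. If (I) must hold without independence, $\sigma^2$ is replaced by $\alpha(1-\alpha)$. This step adapts classical efficiency arguments (Pfanzagl, 1982; Bickel et al., 1993) to arbitrary classifiers, uniformly in the dimension.

Our main result determines how small $\sigma^2$ can be. For $\alpha\le1/2$, with the infimum over all Naive Bayes models in all dimensions,
$$\alpha^2\Big(\log\frac1\alpha-11\Big)\ \le\ \inf\sigma^2\ \le\ \alpha^2\Big(\log\frac1{2\alpha}+\frac12\Big),$$
and the infimum is positive. We also find its order for every number $s$ of signals, and its exact value for $s=2$. The resulting lower bound holds at *each* model, so no favorable choice of marginals escapes it. To our knowledge, the extension of the Keller-Klein bound to general product measures is new even with an unspecified constant.

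Section 2 states the results, Section 3 evaluates two examples, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Methods

We first reduce the statistical question to the size of (1.1), and then bound that quantity.

### 2.1 Notations and definitions

Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. The data are $V_1,\dots,V_m$, i.i.d. from $P_0$, and an independent sample of any size from $P_1$. Let $\mathcal B$ be a partition of the features into blocks.

**Definition 2.1 (validity).** A procedure is *$\mathcal B$-valid* if $\mathbb P\{R_0(\hat\phi)\le\alpha\}\ge1-\delta$ whenever the subvectors $X_B$, $B\in\mathcal B$, are independent under $P_0$.

A single block gives the distribution-free guarantee of the order statistic. Singleton blocks give *validity under independence*, the weakest of these requirements. When the blocks are independent, put
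$$\sigma_{\mathcal B}^2(\phi)=\sum_{B\in\mathcal B}\operatorname{Var}_0\{\mathbb E_0(\phi\mid X_B)\},\qquad \sigma_{\mathcal B}=\sigma_{\mathcal B}(\phi^*).$$
Thus $\sigma_{\mathcal B}(\phi)$ is the $L^2(P_0)$ norm of the projection of $\phi$ onto sums of centered functions of single blocks. Hence
$$\sigma_{\mathcal B}^2(\phi)\le\operatorname{Var}_0\phi,\qquad|\sigma_{\mathcal B}(\phi)-\sigma_{\mathcal B}(\phi')|\le\|\phi-\phi'\|_2.\tag{2.1}$$

We use the two conditions of Zhao et al. (2016), with all constants positive.

**Assumption 1 (margin).** $P_0\{|r-C_\alpha|\le u\}\le M_0u^{\bar\gamma}$ for all $u\ge0$.

**Assumption 2 (detection).** $P_0\{C_\alpha\le r\le C_\alpha+u\}\ge M_1u^{\underline\gamma}$ for all $u\in(0,\delta^*)$.

Limits are taken as $m\to\infty$, with $\alpha$, $\delta$ and the constants in these assumptions fixed. The dimension, the densities and the partition may depend on $m$ arbitrarily.

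### 2.2 A lower bound at every model

Let $\xi_1,\dots,\xi_k$ be independent real random variables and let $t\in\mathbb R$. Write
$$A=\Big\{\sum_j\xi_j>t\Big\},\qquad a=\mathbb P(A),\qquad G_j=\mathbb P(A\mid\xi_j),\tag{2.2}$$
and suppose $0<a<1$. The oracle has this form, with one variable $\sum_{j\in B}\log(p_j/q_j)(X_j)$ for each block. The following lemma is what makes our limit theorems uniform in the dimension.

**Lemma 2.1.** In (2.2), with $v=a(1-a)$,
$$\sum_j\operatorname{Var}G_j\ \ge\ \frac{v^2}{12\log(e/v)}.$$

**Proposition 2.1 (lower bound).** Consider Naive Bayes models satisfying Assumption 1, and any $\mathcal B$-valid procedures. For every $x>0$,
$$\limsup_{m\to\infty}\ \mathbb P\Big\{\mathcal E(\hat\phi)\le x\,\frac{C_\alpha\sigma_{\mathcal B}}{\sqrt m}\Big\}\ \le\ \Phi(x-z_\delta).\tag{2.3}$$

In particular, the median excess is at least $\{1-o(1)\}z_\delta C_\alpha\sigma_{\mathcal B}/\sqrt m$. The procedure need not be a plug-in rule, and it may be tailored to the very model at which it is evaluated.

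### 2.3 A threshold estimate that attains the bound

For a score $S(x)=\sum_BS_B(x_B)$ and a class 0 sample $\mathcal S$, let $\hat a_{\mathcal S}(t)$ be the probability that $S>t$ when each block is drawn independently from its empirical distribution in $\mathcal S$. This is a multisample U-statistic, called a product-form estimator by Kuntz et al. (2022).

**Definition 2.2 (recombination procedure).** Let $\ell=\lfloor m^{1/3}\rfloor$. Split the class 0 sample into $\mathcal S_1,\mathcal S_2,\mathcal S_3$, of sizes $m_1\le m/2$, $m_2=\ell+\ell^2$ and $m_3=m-m_1-m_2$.

- **Step 1.** From $\mathcal S_1$ and the class 1 sample, construct any estimate $\hat r(x)=\prod_j\hat r_j(x_j)$ with $0<\hat r_j<\infty$. To break ties, append an independent Uniform$(0,1)$ variable $\zeta$ to the first block of every observation, including future ones. Put $S=\log\hat r+\zeta/m$.
- **Step 2.** Let $\tilde t$ be the $\lceil(1-\alpha)\ell\rceil$-th smallest score among the first $\ell$ points of $\mathcal S_2$. Divide the other points into $\ell$ batches of size $\ell$. Let $\hat a_1,\dots,\hat a_\ell$ be their product-form estimates at $\tilde t$, with mean $\bar a$, and put $\hat\sigma^2=\sum_i(\hat a_i-\bar a)^2$.
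- **Step 3.** Output $\hat\phi=\mathbb 1\{S>\hat t\}$, where $\min\emptyset=\infty$ and
$$\hat t=\min\Big\{t:\ \hat a_{\mathcal S_3}(t)\le\alpha-\frac{z_\delta\hat\sigma+1/\log m}{\sqrt{m_3}}\Big\}.$$

**Proposition 2.2 (attainment).**

1. There is $m_0$, depending only on $\alpha$ and $\delta$, such that the procedure is $\mathcal B$-valid for all $m\ge m_0$.
2. Consider Naive Bayes models satisfying Assumptions 1 and 2. If $m_1=o(m)$ and $\|\log\hat r-\log r\|_\infty^{1+\bar\gamma}=o_P(m^{-1/2})$, then the probability in (2.3) converges to $\Phi(x-z_\delta)$ for every $x>0$.

For example, take $s$ bounded and $m_1\asymp m/\log m$. An estimate with the rate $s(\log m_1/m_1)^{\beta/(2\beta+1)}$ in Proposition 2.6 of Zhao et al. (2016) then meets the condition whenever $\beta\bar\gamma>1/2$.

With one block, $\hat t$ is an order statistic and $\sigma_{\mathcal B}^2=\alpha(1-\alpha)$. An order statistic is therefore first-order optimal among distribution-free procedures. In the setting of Proposition 2.2, it needs $\Theta m$ observations to match the best $\mathcal B$-valid procedure with $m$ observations, where
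$$\Theta=\alpha(1-\alpha)/\sigma_{\mathcal B}^2\ \ge\ 1.$$
We call $\Theta$ the *gain*.

### 2.4 An $L^2$ Loomis-Whitney inequality

**Theorem 2.1.** For every $k$ and all independent real random variables in (2.2),
$$\prod_{j=1}^k\mathbb EG_j^2\ \ge\ e^{-11}a^{2k-1}.\tag{2.4}$$
For $k=2$, the constant $e^{-11}$ can be replaced by $8/9$.

The inequality of Loomis and Whitney (1949) gives $\prod_j\sup G_j\ge a^{k-1}$ for every monotone set. Theorem 2.1 replaces each supremum by the smaller average $\mathbb E(G_j\mid A)=\mathbb EG_j^2/a$, and loses only one absolute constant over all $k$ factors.

Monotonicity alone does not suffice. The tribes functions (see O'Donnell, 2014) are monotone and have vanishing first-level weight at any fixed limiting probability $a$, so for them the left side of (2.4) is $\{1+o(1)\}a^{2k}$.

The proof tilts each summand until the mean of the sum reaches $t$, and then applies a small deviation inequality of Feige (2006). Tilting is a standard way to bound tails from below; compare Montgomery-Smith (1990) and Oleszkiewicz (1996) for random signs. The difficulty here is that rare large values can dominate the mean. We remove them at cutoffs chosen by a fixed point argument, and use convexity to show that one large value compensates for the removal.

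### 2.5 The largest possible gain

Define
$$\psi_k(\alpha)=k\alpha^2\Big\{\frac{2k}{2k-1}(2\alpha)^{-1/k}-1\Big\}.$$

**Proposition 2.3 (midrange models).** Let $q_j$ be uniform on $[-1,1]$, let $c=1-(2\alpha)^{1/s}$, and for any $\varepsilon_N>0$ put
$$p_j(x)\propto\exp\big[\varepsilon_N\sinh\{N(x-c)\}\big]\quad(j\le s),\qquad p_j=q_j\quad(j>s).$$
Each of these models satisfies Assumptions 1 and 2 with $\bar\gamma=\underline\gamma=1$ and constants depending on the model. For singleton blocks, $\sigma_{\mathcal B}^2\to\psi_s(\alpha)$ as $N\to\infty$.

For small $\varepsilon_N$, these marginals lie in any prescribed Hölder class of Zhao et al. (2016).

Let $v_k(\alpha)$ be the infimum of $\sigma_{\mathcal B}^2$ over all dimensions, all Naive Bayes models with $P_0(r=C_\alpha)=0$, and all partitions in which at most $k$ blocks contain a signal. Put $v_\infty=\inf_kv_k$.

**Theorem 2.2 (limit of improvement).** There is an absolute constant $c_0>0$ such that the following hold for all $\alpha\in(0,1/2]$.

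1. For every $k\ge1$,
$$\max\Big[\,k\alpha^2\big\{(e^{-11}/\alpha)^{1/k}-1\big\},\ c_0\psi_k(\alpha)\Big]\ \le\ v_k(\alpha)\ \le\ \psi_k(\alpha),$$
and $v_k=\psi_k$ for $k=1,2$.
2. We have $v_\infty(\alpha)>0$, and
$$v_\infty(\alpha)=\alpha^2\{\log(1/\alpha)+\vartheta_\alpha\}\qquad\text{with}\qquad-11\le\vartheta_\alpha\le\tfrac12-\log2.$$
Hence the supremum of the gain over all Naive Bayes models is $(1-\alpha)/[\alpha\{\log(1/\alpha)+\vartheta_\alpha\}]$.
3. Along any Naive Bayes models satisfying Assumption 1, all procedures valid under independence satisfy
$$\liminf_{m\to\infty}\ \mathbb P\Big\{\mathcal E(\hat\phi)>x\,C_\alpha\sqrt{v_\infty(\alpha)/m}\Big\}\ \ge\ \Phi(z_\delta-x),\qquad x>0.$$

With a fixed number $s$ of signals, the best gain is thus of order $\alpha^{-1+1/s}$. Its order stops improving once $s$ is comparable to $\log(1/\alpha)$, although the number of recombined scores keeps growing exponentially.

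## 3. Numerical investigation

We evaluate the gain for singleton blocks in two families. All numbers come from closed formulas.

### 3.1 Example 1: normal shifts

Let $q_j$ be $\mathcal N(0,1)$, and let the $s$ signals have a common nonzero mean shift in class 1. Then $\mathbb EG_j^2$ is the probability that two standard normals with correlation $1/s$ both exceed $z_\alpha$. Its derivative at zero correlation is $\Phi'(z_\alpha)^2$, so $\sigma^2\to\Phi'(z_\alpha)^2$ as $s\to\infty$. This limit is asymptotic to $2\alpha^2\log(1/\alpha)$ as $\alpha\to0$. At small levels, many equal normal shifts therefore achieve only half of the largest gain.

### 3.2 Example 2: midrange models

The models of Proposition 2.3 have limiting gain $\alpha(1-\alpha)/\psi_s(\alpha)$. By Theorem 2.2, the column $s=2$ of Table 1 is the exact supremum over all models with two signals.

**Table 1.** Gain over the order statistic.

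| $\alpha$ | normal, $s\to\infty$ | midrange, $s=2$ | midrange, $s=10$ | midrange, $s\to\infty$ |
|---|---|---|---|---|
| 0.05 | 4.47 | 2.95 | 5.84 | 6.78 |
| 0.01 | 13.9 | 5.87 | 17.8 | 22.4 |
| 0.001 | 88.1 | 17.3 | 104 | 149 |

## 4. Discussion

Independence can improve the NP threshold, but only by a factor bounded in terms of $\alpha$. This ceiling comes from the additivity of $\log r$, and feature interactions can remove it. For instance, if $P_0$ is uniform on $[-1,1]^2$ and $r$ is a 2-periodic function of $x_1+x_2$, then (1.1) vanishes.

Our constants are not optimized. At conventional levels such as $\alpha=0.05$, the dimension-free ceiling that we prove is far above the values in Table 1, and $m_0$ in Proposition 2.2 is not meant for practical use. We conjecture that midrange models are exactly optimal, so that $v_k=\psi_k$ for all $k$, but have proved this only for $k\le2$. At $\alpha=1/2$, the conjecture would extend the Gotsman-Linial bound $1/8$ to all product measures.

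## Appendix A. Technical Lemmas and Proofs

**Lemma A.1 (Feige, 2006, Theorem 1).** Let $Y_1,\dots,Y_k$ be independent and nonnegative, with $\mathbb EY_i\le1$. For every $u>0$,
$$\mathbb P\Big\{\sum_iY_i<\sum_i\mathbb EY_i+u\Big\}\ge\min\Big\{\frac u{1+u},\frac1{13}\Big\}.$$

**Lemma A.2.** It suffices to prove Lemma 2.1 and Theorem 2.1 when $t=0$ and each $\xi_j$ has a bounded density that is positive on a compact interval and zero elsewhere.

*Proof.* Clip $\xi_j$ to $[-N,N]$ and subtract an independent Uniform$(0,1/N)$ variable. With probability $1/N$, replace the result by an independent uniform variable on $[-N-1,N]$. The new variables have densities of the required kind, and the indicator of the new event tends to $\mathbb 1_A$ in $L^2$. Conditional expectation given $\xi_j$ and its auxiliary variables is an $L^2$ contraction, so $a$ and each $\mathbb EG_j^2$ converge. Finally, absorb $t$ into $\xi_1$. ∎

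### Proof of Lemma 2.1

Let $\xi'$ be an independent copy of $\xi$, and put $o=(\xi+\xi')/2$ and $\rho_j=|\xi_j-\xi_j'|/2$. For independent random signs $\epsilon_j$, the vectors $(o_j+\epsilon_j\rho_j)_j$ and $(o_j-\epsilon_j\rho_j)_j$ are independent copies of $\xi$. Define
$$R=\sum_j\epsilon_j\rho_j,\quad F(\epsilon)=\mathbb 1\Big\{\sum_jo_j+R>0\Big\},\quad\iota_j=2\mathbb E_\epsilon(\epsilon_jF)\ge0,\quad\pi=\mathbb P_\epsilon\{F(\epsilon)\ne F(-\epsilon)\}.$$
Then $\mathbb E\pi=2v$ and $\mathbb E(\iota_j\mid\xi_j,\xi_j')=|G_j(\xi_j)-G_j(\xi_j')|$.

The event $\{F(\epsilon)\ne F(-\epsilon)\}$ is increasing in $|R|$. Also $\mathbb E_\epsilon|R|\ge\|\rho\|_2/\sqrt3$, by Hölder's inequality and $\mathbb E_\epsilon R^4\le3\|\rho\|_2^4$. Hence
$$\sum_j\rho_j\iota_j=\mathbb E_\epsilon\big[|R|\,\mathbb 1\{F(\epsilon)\ne F(-\epsilon)\}\big]\ge\pi\|\rho\|_2/\sqrt3.$$

Choose $b>0$ with $\mathbb P(\|\rho\|_2\le b)=v$. Put $w_j=\min(\rho_j/b,1)$ and $K=\sum_j\mathbb Ew_j^2$. When $\|\rho\|_2>b$ we have $w_j\ge\rho_j/\|\rho\|_2$. By Cauchy-Schwarz,
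$$\frac v{\sqrt3}\le\frac{\mathbb E[\pi\mathbb 1\{\|\rho\|_2>b\}]}{\sqrt3}\le\sum_j\mathbb E(w_j\iota_j)\le\Big(2K\sum_j\operatorname{Var}G_j\Big)^{1/2}.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives $v/e\le\mathbb E\exp(-\sum_jw_j^2)\le e^{-K/2}$. Thus $K\le2\log(e/v)$, and the lemma follows. ∎

### Proof of Proposition 2.1

Write $\sigma=\sigma_{\mathcal B}$. Assumption 1 gives $R_0(\phi^*)=\alpha$, so $\sigma$ is bounded away from zero by Lemma 2.1. The threshold $C_\alpha$ is bounded away from zero and infinity, because $1-\alpha\le M_0C_\alpha^{\bar\gamma}$ and $\alpha C_\alpha\le\mathbb E_0r=1$. As in Zhao et al. (2016), every classifier satisfies
$$\mathcal E(\phi)=C_\alpha\{\alpha-R_0(\phi)\}+D(\phi),\qquad D(\phi)=\mathbb E_0\big[|r-C_\alpha|\,|\phi-\phi^*|\big].\tag{A.1}$$

Fix $y>x$. Put $h_B=\mathbb E_0(\phi^*\mid X_B)-\alpha$, $H=\sum_Bh_B$ and $\epsilon=y/(\sigma\sqrt m)$, so that $\epsilon\to0$. For large $m$, define a law with independent blocks by
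$$dP_0'/dP_0=\prod_B(1+\epsilon h_B),$$
and let $R_0'$ denote the type I error under it. By orthogonality, the squared $L^2(P_0)$ distance between this product and $1+\epsilon H$ is at most $e^{y^2/m}-1-y^2/m=O(m^{-2})$. Since $\mathbb E_0(\phi^*H)=\|H\|_2^2=\sigma^2$, uniformly in $\phi$,
$$R_0'(\phi)\ge R_0(\phi)+\frac y{\sqrt m}\big(\sigma-\|\phi-\phi^*\|_2\big)-O(1/m).\tag{A.2}$$

We claim that, for large $m$, every $\phi$ with $\mathcal E(\phi)\le xC_\alpha\sigma/\sqrt m$ has $R_0'(\phi)>\alpha$. If $R_0(\phi)>\alpha+y/\sqrt m$, this is immediate from (A.2). Otherwise (A.1) gives $R_0(\phi)\ge\alpha-x\sigma/\sqrt m$ and $D(\phi)=O(m^{-1/2})$. By Assumption 1,
$$\|\phi-\phi^*\|_2^2\le P_0\{|r-C_\alpha|\le m^{-1/4}\}+m^{1/4}D(\phi)=o(1).$$
So (A.2) yields $R_0'(\phi)\ge\alpha+\{(y-x)\sigma-o(1)\}/\sqrt m>\alpha$, which proves the claim.

Let $\Omega$ be the event in (2.3), and let $\mathbb P'$ be the law of the data when $P_0$ is replaced by $P_0'$. Validity and the claim give $\mathbb P'(\Omega)\le\delta$. The log likelihood ratio is $\Lambda=\sum_{i,B}\log\{1+\epsilon h_B(V_i)\}$. Under $\mathbb P$, the variables $\epsilon h_B(V_i)$ are independent, centered and bounded by $\epsilon$, with total variance $y^2$. Taylor expansion and Lindeberg's theorem give $\Lambda\Rightarrow\mathcal N(-y^2/2,y^2)$.

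For any $c$, integrating $(\mathbb 1_\Omega-\mathbb 1\{\Lambda\le c\})(1-e^{\Lambda-c})\le0$ shows that
$$\mathbb P(\Omega)\le\mathbb P(\Lambda\le c)+e^{-c}\big[\delta-\mathbb E(e^\Lambda\mathbb 1\{\Lambda\le c\})\big].$$
For $c=y^2/2-yz_\delta$, the bracket tends to zero and the first term tends to $\Phi(y-z_\delta)$. Let $y\downarrow x$. ∎

**Lemma A.3.** Suppose the blocks are independent. Fix a score $S=\sum_BS_B$ and a number $t$, and put $a=P_0(S>t)$ and $h_B=P_0(S>t\mid X_B)-a$. For a sample $\mathcal S$ of size $N$,
$$\sqrt N\{\hat a_{\mathcal S}(t)-a\}=N^{-1/2}\sum_{V\in\mathcal S}\sum_Bh_B(V)+\varrho,\qquad\mathbb E\varrho^2\le1/N.$$

*Proof.* Take the Hoeffding (1948) decomposition $\mathbb 1\{S>t\}=\sum_{T\subset\mathcal B}f_T$. Here $f_T$ depends only on the blocks in $T$ and integrates to zero in each of them. The estimator averages $f_T$ over $N^{|T|}$ tuples. Terms with different $T$ or different tuples are orthogonal, so $\mathbb E\varrho^2=N\sum_{|T|\ge2}N^{-|T|}\|f_T\|_2^2\le1/N$. ∎

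### Proof of Proposition 2.2

Assume at first only that the blocks are independent, and condition on $\hat r$. The function $a(t)=P_0(S>t)$ is continuous. Put $\sigma(t)=\sigma_{\mathcal B}(\mathbb 1\{S>t\})$. For $u$ in a bounded subset of $[0,\infty)$, let $t_u$ be the smallest solution of $a(t)=\alpha-u/\sqrt{m_3}$. By Lemma 2.1, $\sigma(t_u)$ is bounded away from zero for large $m$. The constants implied up to (A.3) depend only on $\alpha$, $\delta$ and the bound on $u$.

*Variance estimate.* The variable $a(\tilde t)$ is a uniform order statistic, and $\mathbb E|a(\tilde t)-\alpha|=O(\ell^{-1/2})$. By (2.1), $\mathbb E|\sigma(\tilde t)-\sigma(t_u)|=O(\ell^{-1/4})$.

Given $\tilde t$, Lemma A.3 writes $\sqrt\ell\{\hat a_i-a(\tilde t)\}=L_i+\varrho_i$. The $L_i$ are i.i.d. and centered, with variance $\sigma^2(\tilde t)$ and fourth moment at most $3\sigma^4(\tilde t)+\sigma^2(\tilde t)\le1$. Since $\hat\sigma$ is the empirical standard deviation of the $L_i+\varrho_i$,
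$$|\hat\sigma-\sigma(\tilde t)|\le\Big|\frac1\ell\sum_iL_i^2-\sigma^2(\tilde t)\Big|^{1/2}+\Big|\frac1\ell\sum_iL_i\Big|+\Big(\frac1\ell\sum_i\varrho_i^2\Big)^{1/2}.$$
It follows that $\mathbb E|\hat\sigma-\sigma(t_u)|=O(\ell^{-1/4})=O(m^{-1/12})$.

*Validity.* The event $\{\hat t\le t_u\}$ is the same as
$$\sqrt{m_3}\{\hat a_{\mathcal S_3}(t_u)-a(t_u)\}\le u-z_\delta\hat\sigma-1/\log m.$$
The linear term in Lemma A.3 has independent summands bounded by $m_3^{-1/2}$. Apply the Berry-Esseen theorem to it, and Chebyshev's inequality to $\{|\varrho|>m^{-1/3}\}$. The left side above is then within $O(m^{-1/3})$ of $\mathcal N(0,\sigma^2(t_u))$ in Kolmogorov distance. As $\hat\sigma$ is independent of $\mathcal S_3$ and $\Phi$ is Lipschitz,
$$\mathbb P(\hat t\le t_u\mid\hat r)=\Phi\Big(\frac{u-1/\log m}{\sigma(t_u)}-z_\delta\Big)+O(m^{-1/12}).\tag{A.3}$$
If $R_0(\hat\phi)>\alpha$, then $\hat t<t_0$. This has probability at most $\Phi(-z_\delta-1/\log m)+O(m^{-1/12})$, which is below $\delta$ for $m\ge m_0(\alpha,\delta)$. Part 1 follows.

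*Excess type II error.* Now assume the conditions of part 2. Fix $0<x'<x$, and put
$$u=x'\sigma_{\mathcal B},\qquad\phi_u=\mathbb 1\{S>t_u\},\qquad c=\log C_\alpha,\qquad\Delta=\|\log\hat r-\log r\|_\infty+1/m.$$
We cannot have $t_u<c-\Delta$, since that would give $\phi_u\ge\phi^*$, whereas $R_0(\phi_u)<\alpha$. Two cases remain.

- If $|t_u-c|\le\Delta$, the two classifiers differ only where $|\log r-c|\le2\Delta$. For $\Delta\le1$, Assumption 1 bounds the probability of this set by $O(\Delta^{\bar\gamma})$, and $D(\phi_u)$ by $O(\Delta^{1+\bar\gamma})$.
- If $t_u>c+\Delta$, then $\phi_u\le\phi^*$, and they differ on a set of probability exactly $u/\sqrt{m_3}$. This set contains $\{c\le\log r\le t_u-\Delta\}$, so Assumption 2 forces $t_u-\Delta-c=o(1)$. It is also contained in $\{c\le\log r\le t_u+\Delta\}$, on which $|r-C_\alpha|=o_P(1)$ uniformly.

In both cases $D(\phi_u)=o_P(m^{-1/2})$ and $\|\phi_u-\phi^*\|_2=o_P(1)$. By (A.1), $\mathcal E(\phi_u)\le xC_\alpha\sigma_{\mathcal B}/\sqrt m$ with probability tending to one. By (2.1) and (A.3), $\mathbb P(\hat t\le t_u)\to\Phi(x'-z_\delta)$, and on this event $\mathcal E(\hat\phi)\le\mathcal E(\phi_u)$. Let $x'\uparrow x$, and use Proposition 2.1 for the reverse inequality. ∎

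### Proof of Theorem 2.1

We work under the reduction of Lemma A.2.

**Step 1: normalization.** Put $\kappa_j=\mathbb EG_j^2/a^2$. Let $\lambda_j$ be $\kappa_j$ times the law of $\xi_j$, and let $\lambda=\bigotimes_j\lambda_j$. Regarding $A$ as the set $\{x:\sum_jx_j>0\}$, we must show that $\lambda(A)\ge e^{-11}$.

Let $\mu=\lambda(\cdot\cap A)/\lambda(A)$. Its $j$-th marginal $\mu_j$ has the nondecreasing $\lambda_j$-density $g_j=G_j/(a\kappa_j)$, and
$$\int g_j^2\,d\lambda_j=1.$$
Below, densities, norms and inner products in coordinate $j$ refer to $\lambda_j$.

Let $\mathcal U=\{u\in[0,\infty)^k:\sum_ju_j=1/4\}$. The support of $\mu_j$ is an interval. So for $u\in\mathcal U$ there is a unique $\tau_j$ in this support with $\mu_j(\tau_j,\infty)=u_j$, and it is continuous in $u$. Let $I_j$ be the part of the support of $\lambda_j$ at or below $\tau_j$. Since $\mu(\prod_jI_j)\ge3/4$, each $I_j$ is a nondegenerate interval and $\sum_j\tau_j>0$.

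**Step 2: linear tilts.** For $\theta\ge0$, define a probability density on $I_j$ by $h_{j,\theta}(x)=(\theta x+c_j)_+$, where $c_j$ is the unique number that makes the integral one. Let $\nu_j(\theta)$ be its mean. Both $c_j$ and $\nu_j$ are continuous in $(\theta,u)$.

For $\theta'<\theta$, the difference $h_{j,\theta}-h_{j,\theta'}$ has integral zero, and it is nonpositive to the left of some point and nonnegative to the right. Hence
$$\langle\varphi,h_{j,\theta'}\rangle\le\langle\varphi,h_{j,\theta}\rangle\quad\text{for every nondecreasing }\varphi\text{ on }I_j.\tag{A.4}$$
For the same reason $\nu_j$ is strictly increasing in $\theta$. As $\theta\to\infty$, the support of $h_{j,\theta}$ shrinks to $\tau_j$, so $\nu_j(\theta)\to\tau_j$.

For $z\ge0$, let $\theta_z$ be the least $\theta\ge0$ with $\sum_j\nu_j(\theta)\ge-z$. It is nonincreasing in $z$ and continuous in $u$. Write
$$f_j^z=h_{j,\theta_z},\qquad\nu_j^z=\nu_j(\theta_z),\qquad J(z)=\sum_j\|f_j^z\|^2.$$
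We have $\|f_j^z\|^2=\theta_z\nu_j^z+c_j$ and $\theta_z(\sum_j\nu_j^z+z)=0$. Therefore
$$\sum_jf_j^z(y_j)\ge J(z)+\theta_z\Big(\sum_jy_j+z\Big)\qquad\text{for all }y\in\prod_jI_j.\tag{A.5}$$
Let $\varphi_j$ be any probability densities on the $I_j$ whose means sum to at least $-z$. Integrating (A.5) against their product gives $\sum_j\langle f_j^z,\varphi_j\rangle\ge J(z)$, and so $\sum_j\|\varphi_j\|^2\ge J(z)$. Thus $J(z)$ is the minimum of $\sum_j\|\varphi_j\|^2$ over such densities. In particular, $J$ is convex.

**Step 3: choice of cutoffs.** The gaps $b_j(u)=\tau_j-\nu_j^0$ are positive and continuous on $\mathcal U$. Consider the map that sends $u$ to the Euclidean projection of $(u_j+b_j(u))_j$ onto $\mathcal U$. By Brouwer's theorem it has a fixed point $u$, which we use from now on. At this point, $\sum_jb_j(u)(u_j'-u_j)\le0$ for all $u'\in\mathcal U$. Hence
$$u_j>0\quad\Longrightarrow\quad b_j=b:=\max_ib_i.\tag{A.6}$$

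**Step 4: the average cost of tilting.** Let $X\sim\mu$ and $E_j=\{X_j>\tau_j\}$. Put $Y_j=\nu_j^0$ on $E_j$, and $Y_j=X_j$ otherwise. Let $Z_j=X_j-Y_j\ge0$ and $Z=\sum_jZ_j$. Since $\sum_jY_j+Z>0$, (A.5) gives
$$J(Z)\le\sum_jf_j^Z(Y_j).$$
Set $N_j=\|f_j^0\|^2$, $\Gamma_j=\int_{x>\tau_j}g_j^2\,d\lambda_j$ and $\Gamma=\sum_j\Gamma_j>0$. We bound the $j$-th term separately on $E_j$ and on its complement.

For every $z$, the function $f_j^z$ is convex on $I_j$. Jensen's inequality and (A.4) give
$$f_j^z(\nu_j^0)\le\langle f_j^z,f_j^0\rangle\le N_j.$$
So $E_j$ contributes at most $u_jN_j$ to $\mathbb Ef_j^Z(Y_j)$.

On the complement, fix all coordinates other than $j$. As $x_j$ ranges over $I_j$, the value of $Z$ stays constant and $\mathbb 1_A$ is nondecreasing. Apply (A.4) with $\varphi=\mathbb 1_A$ and integrate over the other coordinates. This gives
$$\mathbb E\big[f_j^Z(X_j)\mathbb 1_{E_j^c}\big]\le\int_{I_j}f_j^0g_j\,d\lambda_j\le\sqrt{(1-\Gamma_j)N_j}.$$
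Combining the two bounds, maximizing over each $N_j$, and using $u_j\le1/4$, we obtain
$$2\,\mathbb EJ(Z)-J(0)\le\sum_j\Big\{2\sqrt{(1-\Gamma_j)N_j}-(1-2u_j)N_j\Big\}\le\sum_j\frac{1-\Gamma_j}{1-2u_j}\le k+1-\Gamma.$$

Let $W$ have the probability law $4\sum_j\mu(E_j\cap\{Z_j\in\cdot\})$. This law is continuous, and $W>b$ almost surely by (A.6). The function $J(0)-J(\cdot)$ is concave and vanishes at zero, so it is subadditive. Consequently,
$$J(0)-\mathbb EJ(Z)\le\sum_j\mathbb E\{J(0)-J(Z_j)\}=\tfrac14\{J(0)-\mathbb EJ(W)\}.$$
Using convexity once more,
$$\mathbb EJ(W/2)\le\tfrac12\{J(0)+\mathbb EJ(W)\}\le2\,\mathbb EJ(Z)-J(0)\le k+1-\Gamma.\tag{A.7}$$

**Step 5: points of $A$ with one large coordinate.** Fix $w\ge b$ and put $z=w/2$. Let $\eta_1,\dots,\eta_k$ be independent with densities $f_i^z$. The differences $\nu_i^0-\nu_i^z$ are nonnegative. Their sum is at most $z$: they all vanish if $\theta_0=0$, and otherwise $\sum_i\nu_i^0=0$. Hence the nonnegative variables $\tau_i-\eta_i$ have means at most $b+z\le3z$.

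Apply Lemma A.1 to $(\tau_i-\eta_i)/(3z)$, $i\ne j$, with deviation $1/3$. It shows that $(\eta_i)_{i\ne j}$ falls with probability at least $1/13$ in
$$F_j=\Big\{(x_i)_{i\ne j}\in\prod_{i\ne j}I_i:\ \sum_{i\ne j}x_i>\sum_{i\ne j}\nu_i^z-z\Big\}.$$
By Cauchy-Schwarz and the inequality $y\le e^{y-1}$,
$$\Big(\bigotimes_{i\ne j}\lambda_i\Big)(F_j)\ge13^{-2}\prod_{i\ne j}\|f_i^z\|^{-2}\ge13^{-2}e^{\,k-1-J(z)}.$$

Let $D_j=\{x>\tau_j:x-\nu_j^0\ge w\}$. If $x_j\in D_j$ and the other coordinates lie in $F_j$, then $\sum_ix_i>\sum_i\nu_i^z+z\ge0$. So $D_j\times F_j\subset A$. These $k$ sets are disjoint, because in the $j$-th set only coordinate $j$ exceeds its cutoff.

Write $Q(w)=\mathbb P(W\ge w)$. Then $\sum_j\mu_j(D_j)=Q(w)/4$, and Cauchy-Schwarz gives $\sum_j\lambda_j(D_j)\ge Q(w)^2/(16\Gamma)$. Therefore
$$\log\lambda(A)\ge-2\log52+2\log Q(w)-\log\Gamma+k-1-J(w/2).$$
Average over $w=W$. Since $Q(W)$ is uniform, $\mathbb E\log Q(W)=-1$. By (A.7) and $\Gamma-\log\Gamma\ge1$,
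$$\log\lambda(A)\ge-2\log52-4+\Gamma-\log\Gamma\ge-2\log52-3>-11.$$
This proves (2.4).

**The case $k=2$.** Transform each $\xi_j$ by its survival function. Then $A$ becomes a subset of the unit square, of area $a$, whose sections are intervals starting at zero. Hence $\mathbb EG_1^2=2\int_Ax_2\,dx$ and $\mathbb EG_2^2=2\int_Ax_1\,dx$, so
$$\mathbb EG_1^2\,\mathbb EG_2^2=\min_{c>0}\Big\{\int_A(cx_1+x_2/c)\,dx\Big\}^2.$$
Among subsets of the positive quadrant with area $a$, the integral is smallest for the triangle $\{cx_1+x_2/c<\sqrt{2a}\}$, where it equals $(2a)^{3/2}/3$. The product is therefore at least $8a^3/9$. ∎

### Proof of Proposition 2.3

For $j\le s$, the function $\log(p_j/q_j)$ is smooth with positive derivative. So $\log(p_j/q_j)(X_j)$ has, under $P_0$, a density bounded above and below on an interval. The density of $\log r$ is then bounded, and it is bounded below on compact subsets of the interior of its range. That interior contains $\log C_\alpha$, which gives Assumptions 1 and 2 with exponent one.

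As $N\to\infty$, the sign of $\sum_{j\le s}\sinh\{N(x_j-c)\}$ is decided by the coordinate farthest from $c$. The indicator of the set $A_N$ where this sum is positive thus converges almost everywhere to that of
$$A=\Big\{\max_{j\le s}x_j+\min_{j\le s}x_j>2c\Big\}.$$
Put $y=(2\alpha)^{1/s}$, so that $c+y=1$. On $A$, all signal coordinates lie in $[c-y,c+y]$. By symmetry about $c$, $P_0(A)=y^s/2=\alpha$. The oracle region has probability $\alpha$ and is nested with $A_N$, so its indicator also tends to $\mathbb 1_A$ in $L^2(P_0)$. By (2.1), it remains to compute $\sigma_{\mathcal B}^2(\mathbb 1_A)$.

For $j\le s$ and $0<|w|\le1$,
$$P_0(A\mid X_j=c+yw)=\tfrac12y^{s-1}\{1+\operatorname{sgn}(w)|w|^{s-1}\},$$
and this conditional probability vanishes when $X_j<c-y$. Its second moment is
$$\frac{y^{2s-1}}4\Big(1+\frac1{2s-1}\Big)=\frac{\alpha^2}y\cdot\frac{2s}{2s-1}.$$
Subtracting $\alpha^2$ and summing over $j\le s$ gives $\psi_s(\alpha)$. ∎

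### Proof of Theorem 2.2

Blocks without a signal contribute nothing to $\sigma_{\mathcal B}^2$. Apply Theorem 2.1 to the other blocks, adding constant variables if there are fewer than $k$. With $\kappa_j=\mathbb EG_j^2/\alpha^2$ and $L=\log(1/\alpha)$, the inequality of arithmetic and geometric means gives
$$\sigma_{\mathcal B}^2=\alpha^2\sum_{j=1}^k(\kappa_j-1)\ge k\alpha^2\{e^{(L-11)/k}-1\}\ge\alpha^2(L-11).\tag{A.8}$$
For $k=2$, the constant $8/9$ gives $\sigma_{\mathcal B}^2\ge\psi_2(\alpha)$ in the same way. For $k=1$, we have $\sigma_{\mathcal B}^2=\alpha(1-\alpha)=\psi_1(\alpha)$. Proposition 2.3 gives $v_k\le\psi_k$ for every $k$.

Since $2^{-1/k}\le1-1/(2k)$, we have $\psi_k(\alpha)\le k\alpha^2(e^{L/k}-1)\le1$. If $L\ge22$, then (A.8) and the concavity of $1-e^{-x}$ give
$$\frac{v_k(\alpha)}{\psi_k(\alpha)}\ge e^{-11/k}\,\frac{1-e^{-(L-11)/k}}{1-e^{-L/k}}\ge\frac{e^{-11}}2.$$
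If $L<22$, Lemma 2.1 bounds $v_k(\alpha)$ below by an absolute constant. This proves part 1.

Part 2 follows from Lemma 2.1, from (A.8), and from the limit $\psi_k(\alpha)\to\alpha^2(L-\log2+1/2)$ as $k\to\infty$. Part 3 follows from Proposition 2.1, because $\sigma_{\mathcal B}^2\ge v_\infty(\alpha)$. ∎
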